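# All-or-Nothing Worst-Case Throughput of Processor Sharing for Service DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy DCNC-DAG is throughput-optimal for requests with directed acyclic graph (DAG) dependencies when links and nodes use nearest-to-origin priorities. We ask how much throughput remains when each resource instead shares its capacity in proportion to fixed weights on the dependencies. For deterministic workloads and rate stability, the worst-case answer is all or nothing. If every input of every function weighs at least as much as all outputs of that function together, sharing is stable up to full utilization. If this inequality fails at one function, by any margin, there are workloads and $n$-node networks on which the backlog grows linearly with positive probability at utilization $O(1/n)$. These instances use only the given DAG and have bounded i.i.d. arrivals, and the order $1/n$ is tight. In particular, ordinary processor sharing tolerates any number of merges, while a single two-way fork reduces its guaranteed utilization from $1$ to $\Theta(1/n)$.

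## 1 Introduction

Perception pipelines and distributed inference services split a request into branches and later combine the results. Li et al. [1] characterize the capacity region of wireless computing networks that serve such *service DAGs*. Their policy, DCNC-DAG, selects placements, routes, and link activations from virtual queues. It serves physical work in nearest-to-origin (NTO) order.

The service order matters: [1] shows by simulation that FIFO can fail on a re-entrant chain. Processor sharing is a natural alternative. It needs no priorities, and with Poisson arrivals it stabilizes every subcritical network of chains, including re-entrant ones [2], [3]. We ask what forks and merges do to this guarantee, and how much throughput can be lost when it fails.

The main contributions are as follows. Throughout, workloads are deterministic, as in [1], and stability means rate stability.

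- We show that sharing is stable up to utilization one if the weights satisfy a local inequality that we call superadditivity. With rational parameters and fixed tie-breaking, such a rule can replace NTO in DCNC-DAG without loss of throughput.
- For every weighted DAG that violates the inequality, we construct workloads and $n$-node networks that are unstable with positive probability at utilization $O(1/n)$. This is our main result. It rests on an estimate of how shared links compress and stretch a burst.
- We conclude that the utilization guaranteed over all workloads and all $n$-node networks is either $1$ or $\Theta(1/n)$. For equal weights, the second case holds exactly when the DAG has a fork.

## 2 Related Work

*Processor sharing on chains.* Product-form theory gives stability under Poisson arrivals [2], [3]. Bramson used entropy to treat FIFO networks of Kelly type and head-of-the-line proportional sharing [4], [5]. This covers processor sharing with suitable renewal arrivals and mixed-Erlang service times [6, Prop. 9]. Our stability proof adapts his method to deterministic workloads, weights, and merges.

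*Instability below capacity.* Subcritical networks can be unstable under priorities [7], [8] and under MaxWeight [9]. We follow these works in constructing a cycle that repeats at growing scale. FIFO can fail at arbitrarily low load, with class-dependent service times [10] or adversarial injections [11]. In the other direction, a load below roughly the reciprocal of the route length is safe [12], [13]. Our examples attain that order with i.i.d. inputs, for a scheduler that is stable on chains at every subcritical load.

*Scheduling with synchronization.* Fork-join stability is known for acyclic networks [14], for capacity allocations matched to the traffic [15], and for NTO [1]. Recent work also treats redundancy [16]. These results do not cover multi-hop networks that share capacity among individual tasks. Table 1 lists the closest results.

**Table 1. Comparison of closely related works.**

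| Reference | Scheduler | Requests | Inputs | Conclusion |
|---|---|---|---|---|
| [2], [3], [6] | equal sharing | chains | Poisson or renewal | stable below load 1 |
| [10] | FIFO | chains | Poisson | can fail at any positive load |
| [11] | FIFO | paths | adversarial | can fail at any positive load |
| [1] | NTO | DAGs | bounded i.i.d. | throughput-optimal |
| This paper | weighted sharing | DAGs | long-run rates; i.i.d. in the examples | threshold $1$ or $\Theta(1/n)$ |

## 3 System Model

### 3.1 Network and Service DAG Model

We use the slotted model of [1]. A service DAG $\phi$ is augmented with source and sink vertices, so that every function has an input and an output. Functions and dependencies have fixed positive workloads. A commodity specifies a DAG, its endpoints, and the nodes qualified for each function. A *valid mapping* places each function at a qualified node and routes each dependency along a simple, possibly empty, path.

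The data of one dependency of one request travel as one *message*. A *task* is a function execution or the transmission of a message over one link. It enters its resource, which is a node or a link, at the first slot boundary after its predecessors in the same request finish. The system starts empty.

### 3.2 Weighted Sharing

Each dependency $e$ has a rational weight $w_e>0$, used on every link of its path. A function $A$ inherits the smallest weight of its inputs, denoted $w_A$. Let $N_r(t)$ be the total weight of the tasks at resource $r$. A task of weight $w$ receives the fraction $w/N_r(t)$ of the offered capacity, which is spread evenly over each slot. Equal weights give ordinary processor sharing.

**Definition 1 (Superadditive weights).** The weights are *superadditive* if, for every function $A$,

$$\min_{e\text{ into }A}w_e\ \ge\ \sum_{e\text{ out of }A}w_e. \tag{1}$$

Every DAG has such weights: let $w_e$ count the paths that begin with $e$ and end at a sink. Equal weights are superadditive exactly when there is no *fork*, that is, no function with two or more outputs.

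### 3.3 Traffic Model

A *stream* consists of the requests of one commodity that use one valid mapping.

**Assumption 1 (Long-run rates).** The admissions of every stream and the capacity offered by every resource have finite long-run averages.

The *utilization* of a resource is its long-run load divided by its long-run capacity, with $0/0=0$. Let $I(t)$ count admitted but incomplete requests. A sample path is *rate stable* if $I(t)/t\to0$.

**Definition 2 (Guaranteed utilization).** Consider all instances with at most $n$ nodes whose commodities have DAG $\phi$, weights $w$, and arbitrary workloads. Let $\rho_n(\phi,w)$ be the supremum of the $\rho\le1$ such that every sample path satisfying Assumption 1, with all utilizations at most $\rho$, is rate stable.

## 4 Stability Under Superadditive Weights

A *class* $k$ consists of the corresponding tasks of all requests in a stream of rate $\lambda_k>0$. These tasks have a common weight $w_k$ and a common workload, so they finish in request order. Let $A_k$ and $B_k$ be their cumulative entries and exits in a fluid limit. For a horizon $T$ and $X\in\{A_k,B_k\}$, define

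$$\Phi(X)=\int_0^T\Big(X'\log\frac{X'}{\lambda_k}-X'+\lambda_k\Big)\,dt .$$

This quantity is nonnegative and vanishes only when $X(t)=\lambda_kt$ on $[0,T]$.

**Lemma 1 (Entropy inequality).** Under Assumption 1, suppose all utilizations are at most one. In every fluid limit, $A_k$ and $B_k$ are absolutely continuous and have finite $\Phi$. At every resource $r$,

$$\sum_{k\text{ at }r}w_k\Phi(B_k)\le\sum_{k\text{ at }r}w_k\Phi(A_k). \tag{2}$$

A merge follows one of its inputs at a time, so it creates no entropy. A fork copies its entropy to every output, and (1) pays for the copies.

**Theorem 1 (Rate stability).** Suppose every commodity has superadditive weights. Then every sample path that satisfies Assumption 1, with all utilizations at most one, is rate stable.

**Corollary 1 (Throughput optimality).** Assume i.i.d. wireless states and independent bounded i.i.d. arrivals, as in [1]. Assume also rational workloads and capacities, and fixed tie-breaking rules. For every frame length, DCNC-DAG with exact mappings remains throughput-optimal when NTO is replaced by sharing with superadditive weights.

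Appendix A gives the proofs.

## 5 Instability at Vanishing Utilization

### 5.1 Bursts on a Line of Shared Links

In this subsection, each message has workload equal to its weight, which we call its *mass*. The virtual time of a link advances at rate capacity$/N$, where $N$ is the total mass of the messages present. Every message stays for one unit of virtual time, so messages keep their order.

A *tracer* is a fictitious message of zero mass. It leaves a link after one unit of virtual time, or when the link is empty. The messages between two tracers form a *cell*. The *width* of a cell at a link is the difference between the entry times of its tracers. The virtual time between their exits is at most that between their entries. Hence

$$\text{exit width}\ \le\ \text{entry width}\cdot\frac{\sup N\text{ between the exits}}{\inf N\text{ between the entries}}. \tag{3}$$

Inside a narrow burst, the numerator is roughly the mass behind the cell, and the denominator is the mass ahead of it. A link therefore compresses the rear of a burst and stretches its front.

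A *line* with parameters $(h,\theta)$ consists of $h$ links in tandem, each of capacity $h/\theta$. We take $h=\Theta(H)$, where $H\to\infty$ while $\theta$ and the masses stay bounded above and away from zero. A quantity is *tiny* if it is at most $e^{-cH}$ for a fixed $c>0$.

Let tracers $f,p,z$ enter a line in this order, with $z$ entering at time $0$. The *nose*, between $f$ and $p$, is a cell of mass $m$. The *core*, between $p$ and $z$, has mass $M$ and consists of a bounded number of cells. Let $t_j$ be the time at which $z$ reaches link $j$, where link $h+1$ denotes the exit. Put $\Delta=\theta M/h$.

**Lemma 2 (Passage of a burst).** Suppose that, until time $t_{h+1}+\Delta$, no link holds mass greater than $W$ and mass at most $0.8M$ enters behind $z$. For a core cell $X$, let $P_X$ be the core mass ahead of it, and let $Q_X$ bound the mass in or behind it. Put

$$F_X=\min\{Q_X/P_X,\ 6W/m\},$$

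and put $F_X=6W/m$ for the nose. Suppose that each cell's initial width times $\max\{1,F_X^h\}$ is tiny. Then the following hold for large $H$.

(a) The line multiplies the width of each core cell by at most $F_X^h$.

(b) $(1-o(1))\Delta\le t_{j+1}-t_j\le\theta W/h$.

(c) Let $0\le e_0\le\theta M/10$. Let $e_j$ be the first time from $\max\{e_{j-1},t_{j+1}\}$ on at which link $j$ is empty. Then $e_h\le t_{h+1}+\Delta$.

(d) Suppose also that the busy periods of each link $j$ after $e_j$ last at most $d=o(1/H)$. Let a tracer enter behind $z$ at time $s$. If $j\ge2+6e_0/\Delta$ and $t_j\ge s+hd$, then it reaches link $j+i$ at most $0.8^i\Delta$ after $z$.

Appendix B gives the proof.

### 5.2 The Unstable Network

Lemma 2 has two uses. First, a narrow burst moves slowly and collects the traffic behind it. On a line of length $\Theta(H)$, it can hold traffic for a time comparable to the age of the system, although the utilization is $O(1/H)$. Doing so widens the burst.

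Second, a burst can be renewed by adding batches at its rear and dropping batches at its front. Each batch is first compressed and later stretched. If batches keep their mass, the two effects cancel to first order. If (1) fails, a batch can gain mass halfway through the burst, and compression wins. Repeated renewal then restores more narrowness than holding the traffic consumed.

**Theorem 2 (Instability).** Suppose $(\phi,w)$ violates (1). There is a constant $C$ such that, for all large $n$, some instance with at most $n$ nodes has the following properties.

1. Every commodity has DAG $\phi$, weights $w$, a unique valid mapping, and bounded i.i.d. arrivals.
2. There is no interference, and every ON link is activated. One link is ON independently with probability $1/2$ in each slot. The others are always ON.
3. Every utilization is at most $C/n$.
4. With positive probability, $\liminf_{t\to\infty}I(t)/t>0$.

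Appendix C gives the proof. Activating every ON link is a max-weight choice, so the instance is a run of DCNC-DAG with sharing in place of NTO. For the four-function fork-join DAG with equal weights, all transmitted messages in the construction have the same size.

### 5.3 The Dichotomy

The matching bound follows from the argument of [12], [13].

**Proposition 1.** Suppose every precedence path has at most $L$ tasks. Under Assumption 1, a sample path with all utilizations at most $\rho<1/L$ is rate stable.

*Proof.* Streams of rate zero contribute $o(T)$ work by time $T$ and may be ignored. Let $d$ be the longest busy period, truncated at $T$, among resources of positive long-run capacity. A task that enters by $T$ does so within $(L-1)(d+1)$ of its admission. Comparing service with entering work in that busy period gives $d\le\rho Ld+o(T)$. Thus $d=o(T)$. All requests admitted before $T-L(d+1)$ are complete. ∎

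Paths are simple, so $L=O(n)$ for a fixed DAG. Combining the results gives the following.

**Corollary 2 (All or nothing).** For every weighted service DAG,

$$\rho_n(\phi,w)=\begin{cases}1&\text{if (1) holds at every function},\\ \Theta(1/n)&\text{otherwise},\end{cases}$$

with constants depending on $(\phi,w)$.

Three consequences follow. Equal weights fall in the second case exactly when the DAG has a fork. Conserving weight, by splitting it at forks and adding it at merges, falls in the second case whenever the DAG has a merge. A series of $k$ two-way fork-joins requires a weight ratio of at least $2^k$ to guarantee any constant utilization.

## 6 Conclusion

For deterministic workloads, one local inequality decides whether weighted sharing guarantees full utilization or only $\Theta(1/n)$. The negative result is a worst-case statement: the workloads and the network are chosen for it, and its constant is large. The positive result gives rate stability, as in [1], and does not bound delay.

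## Appendix A: Stability Proofs

### A.1 Fluid Limits

Fix a sample path and a sequence $T_m\to\infty$. Streams of rate zero vanish under fluid scaling. Let $a_k^m(y)$ and $b_k^m(y)$ be the entry and exit times of class $k$ for request $\lceil T_my\rceil$, divided by $T_m$. Let $d_k$ be the workload of the class divided by its weight. With $C^m$ and $N^m$ denoting the scaled cumulative capacity and total weight at its resource,

$$\int_{a_k^m(y)}^{b_k^m(y)}\frac{dC^m}{N^m}=d_k . \tag{4}$$

Here $C^m(t)\to\mu t$ locally uniformly, with $\mu>0$. Also, $N^m(t)\le ct+o(1)$ for a constant $c$. Thus each task finishes, and its exit time is asymptotically at most a constant times its entry time.

By Helly's theorem, a subsequence converges pointwise to finite nondecreasing functions $a_k,b_k$. A class without predecessors has $a_k(y)=y/\lambda_k$. Otherwise $a_k=\max_jb_j$ over its predecessors.

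These functions are strictly increasing, by induction along the precedence order. Suppose $a_k$ is strictly increasing and $b_k$ is constant on an interval. Take $y_1<y_2<y_3$ in its interior, so that $a_k(y_3)<b_k(y_1)$. By (4), the integrals of $dC^m/N^m$ over $[a_k^m(y_1),a_k^m(y_2)]$ and $[b_k^m(y_1),b_k^m(y_2)]$ agree. The first is bounded away from zero. The second tends to zero, because its interval shrinks while all requests between $y_2$ and $y_3$ are present. This is a contradiction.

The generalized inverses $A_k,B_k$ are therefore continuous. Hence $N^m$ converges locally uniformly to $N=\sum_kw_k(A_k-B_k)$, which is continuous and of locally bounded variation.

If $a_k$ and $b_k$ are continuous at $y$ and $a_k(y)<b_k(y)$, nearby requests make $N$ positive on all of $[a_k(y),b_k(y)]$. We may then pass to the limit in (4) near $y$ and differentiate. For almost every $y$,

$$b_k'=J_ka_k',\qquad J_k=N(b_k)/N(a_k). \tag{5}$$

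On $\{a_k=b_k\}$, the derivatives agree almost everywhere, and we set $J_k=1$.

### A.2 Proof of Lemma 1

We first show that $\log J_k$ is integrable. We have $|\log J_k|=\int d\ell/\ell$, taken over the levels between $N(a_k)$ and $N(b_k)$. For each such level, the task is present at a time when $N=\ell$. The total weight present at that time is $\ell$. Banach's indicatrix theorem gives

$$\sum_{k\text{ at }r}w_k\int_{b_k\le T}|\log J_k|\,dy\le\int_0^\infty\#\{t\le T:N(t)=\ell\}\,d\ell=\operatorname{Var}_{[0,T]}N<\infty .$$

By (5) and induction, $a_k'$ and $b_k'$ are positive almost everywhere. Their logarithms are integrable on $\{a_k\le T\}$ and $\{b_k\le T\}$, respectively.

For every Borel set $E$, we have $\int_{a_k^{-1}(E)}a_k'\le|E|$. Hence $A_k$ is absolutely continuous, and $A_k'(a_k)a_k'=1$ almost everywhere. Changing variables gives

$$\Phi(A_k)=\lambda_kT-\int_{a_k\le T}\big(1+\log(\lambda_ka_k')\big)\,dy<\infty. \tag{6}$$

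The same holds for $B_k$.

Let $S_k=\{y:a_k(y)\le T<b_k(y)\}$, so that $\sum_kw_k|S_k|=N(T)$. Integrate $\log(N+\eta)$ against $dN=\sum_kw_k(dA_k-dB_k)$, and let $\eta\downarrow0$. The terms for finished tasks are dominated by $|\log J_k|$, and the others converge monotonically. We obtain

$$N(T)\log N(T)-N(T)=\sum_kw_k\Big(\int_{S_k}\log N(a_k)\,dy-\int_{b_k\le T}\log J_k\,dy\Big).$$

Combining this with (5) and (6) yields

$$\sum_kw_k\big(\Phi(A_k)-\Phi(B_k)\big)=-\sum_kw_k\int_{S_k}\log\frac{\lambda_ka_k'N(T)}{N(a_k)}\,dy .$$

The tasks in $S_k$ are unfinished at $T$, so (4) gives $\int_{S_k}a_k'/N(a_k)\,dy\le d_k/\mu$. Since $-\log x\ge1-x$, the right side is at least

$$N(T)\Big(1-\sum_k\lambda_kw_kd_k/\mu\Big)\ge0 .\qquad∎$$

### A.3 Proof of Theorem 1

A class with predecessors has $A_k=\min_jB_j$. Almost everywhere, $A_k'$ equals one of the $B_j'$, so $\Phi(A_k)\le\sum_j\Phi(B_j)$. A class without predecessors has $\Phi(A_k)=0$.

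By (1) and the definition of $w_A$, each task weighs at least as much as its immediate successors together. This remains true when some paths are empty. Summing (2) over resources gives

$$\sum_kw_k\Phi(B_k)\le\sum_{j\text{ with a successor}}w_j\Phi(B_j).$$

All terms are finite. Hence every class without successors has $B_k(t)=\lambda_kt$, and $I(T_m)/T_m\to0$ along the subsequence. The original sequence was arbitrary. ∎

### A.4 Proof of Corollary 1

The virtual queues do not depend on the physical scheduler. By [1, Theorems 1 and 2], their expected total length has a bounded time average for every arrival vector in the interior of the capacity region.

At frame boundaries, they form a Markov chain on a lattice whose bounded subsets are finite. Its time-averaged distributions are tight, so it almost surely enters a positive recurrent class. The admissions and offered capacities in a frame are bounded functions of the state and that frame's i.i.d. inputs. The ergodic theorem therefore gives Assumption 1.

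Each virtual queue is at least its cumulative load minus its cumulative offered capacity. Recurrence thus forces every utilization to be at most one, and Theorem 1 applies. ∎

## Appendix B: Proof of Lemma 2

*Parts (a) and (b).* Divide the nose into pieces $1,\dots,h+1$ of equal mass, numbered from the front. We show by induction on $j$ that pieces $j,\dots,h+1$ and the core enter link $j$ within a tiny interval.

In that interval, the link can complete less than half the mass of one piece. While piece $i>j$ enters, we therefore have

$$N\ge\frac{(i-j)m}{2(h+1)} .$$

The same bound holds for a core cell with $i=h+2$. By (3), the accumulated stretch of any remaining piece or core cell is at most

$$\frac{\big(2(h+1)W/m\big)^h}{h!}\le(6W/m)^h .$$

A core cell $X$ also sees $N\ge P_X$ while entering and $N\le Q_X$ while leaving. These bounds close the induction and prove (a).

Link $j$ serves the whole core between $t_j-o(1/H)$ and $t_{j+1}$, which gives the lower bound in (b). The upper bound follows from $N\le W$.

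*Part (c).* After $t_{j+1}$, link $j$ serves only messages behind $z$. Hence $e_j\le\bar e_j$, where

$$\bar e_0=e_0,\qquad \bar e_j=\max\{\bar e_{j-1},t_{j+1}\}+0.8\Delta .$$

By (b), the lag $u_j=\bar e_j-t_{j+1}$ satisfies $u_j\le\max\{u_{j-1}-\Delta/6,\ 0.8\Delta\}$. Thus $u_j\le0.8\Delta$ for $j\ge1+6e_0/\Delta$. This range includes $j=h$.

*Part (d).* A tracer that enters link $i$ at time $a$ leaves by $\max\{e_i,a+d\}$. The increments of $\bar e_i$ exceed $d$. The given tracer therefore reaches link $j$ by

$$\max\{s+hd,\ \bar e_{j-1}\}\le t_j+0.8\Delta .$$

The whole core is present until then, by (b) and its tiny exit width. Apply (3) to $z$ and this tracer. The denominator is at least $M$ and the numerator is at most $0.8M$. The same argument applies at each later link. ∎

## Appendix C: Proof of Theorem 2

### C.1 Commodities

Choose an input $(P,A)$ at which (1) fails, and let

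$$\gamma=\sum_{e\text{ out of }A}w_e\Big/w_{(P,A)}>1 .$$

Each commodity has a start node, a middle node, and an end node. Pin $P$ and its ancestors to the start node, the strict descendants of $A$ to the end node, and all other vertices to the middle node.

The message $(P,A)$ travels the *first leg*, from start to middle. The outputs of $A$ travel together over the *second leg*, from middle to end. Give these messages workloads equal to their weights. After normalization, a request has mass $1$ on the first leg and mass $\gamma$ on the second. All other workloads will be negligible. A common scaling makes all communication workloads integers.

### C.2 Network and Parameters

The network is a cycle of three identical *blocks*. Each block has paths numbered $0,\dots,K$, called *dams*, and a *trunk* of $K$ lines in series.

Fast links join the end of dam $k\ge1$ to the start of trunk line $k$, and the end of dam $0$ to the start of line $1$. The trunk ends in a fast *connector* link. From its head, separate fast links lead to the dams of the next block. The connector into block $0$ is the ON/OFF link.

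Group $k$ of commodities starts at the first node of dam $k$. Its total rate is $s_k=1/2$ for $k\ge1$ and $s_0=0.55R$, where $R$ is an even integer chosen below. Any bounded i.i.d. arrivals with these rates, independent of the link states, may be used.

- Group $0$ is one commodity. Its first leg ends after trunk line $R$, and its second leg is empty.
- Group $k$, for $1\le k<K$, is one commodity. Its first leg ends after line $k+R/2-1$, and its second leg ends after line $k+R$. Both are truncated at line $K$.
- Group $K$ consists of $K+1$ commodities of equal rate. Their first legs end after line $K$. Their second legs end at the last nodes of the $K+1$ dams of the next block, one in each dam.

All these routes are unique simple paths, so each commodity has one valid mapping. Each dam receives mass from the preceding block at rate $g=\gamma/(2K+2)$.

*Choice of $R$.* Let $\omega(x)=1$ for $x<1/2$ and $\omega(x)=\gamma$ otherwise. For $0<x<1$, we have $\int_{1-x}^1\omega>\int_0^x\omega$. Hence

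$$\int_0^1e^{\varepsilon x}\log\frac{\int_x^1\omega}{\int_0^x\omega}\,dx>0 \tag{7}$$

at $\varepsilon=0$, and therefore for some fixed $\varepsilon>0$. This is where we need $\gamma>1$.

Put $W=3\gamma R$ and $\omega_i=\omega(i/R)$. Define $c_0=1/10$, $c_{R-1}=c_R=-\log(7W)$, and

$$c_i=\log\frac{\omega_{i+1}+\dots+\omega_{R-1}-0.1}{\omega_0+\dots+\omega_i+0.1},\qquad1\le i\le R-2 .$$

As $R\to\infty$, the sum $R^{-1}\sum_ie^{\varepsilon i/R}c_i$ tends to (7), since the logarithmic singularities are integrable. The $c_i$ change sign once, from positive to negative. We can therefore fix an even $R\ge100$ with

$$\sum_{i=0}^je^{\varepsilon i/R}c_i>0,\qquad0\le j\le R. \tag{8}$$

*Trunk lengths.* Start with $\ell_k=e^{\varepsilon k/R}$ for $k>R$. Choose $\ell_R,\dots,\ell_1$ in this order to satisfy the first inequality below. Then scale all the $\ell_k$ by a common factor to satisfy the second:

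$$\frac{\ell_k}{10}>\log(7W)\sum_{j=k+1}^{k+R}\ell_j\quad(1\le k\le R),\qquad \frac1{100}>\log(7W)\sum_{j=1}^R\ell_j. \tag{9}$$

These choices do not depend on $K$. Trunk line $k$ has parameters $(\lceil\ell_kH\rceil,\theta_k)$, where

$$\theta_k=\frac{(300\gamma+1)^{k-K}}{100W^2}.$$

*Dams.* Set target times $\tau_0=2$ and $\tau_k=2+\theta_kR/50$ for $k\ge1$. Put $M_k(t)=g+(g+s_k)t$. Choose $q=O(\log K)$ such that

$$r_k=\big(M_k(\tau_k)/g\big)^{1/q}\le3/2\quad\text{for all }k,$$

and define

$$\delta=\frac{g\theta_1R}{1000q},\qquad \nu=1+\lceil1000\log(6W/\delta)\rceil .$$

Dam $k$ consists of $q$ lines. Its $i$th line has $h_i=\nu^{q-i}H$ links and $\theta=(\log r_k)/(g+s_k)$.

As $K$ grows, $\nu=O(K)$ and $\nu^q=e^{O(\log^2K)}$, whereas $\ell_K$ grows exponentially. Fix $K>2R$ such that $g\le1/2$ and

$$\ell_K/10>\nu^q. \tag{10}$$

From now on, asymptotic notation refers to $H\to\infty$. The network has $\Theta(H)$ nodes, and every link of a line has utilization $O(1/H)$.

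### C.3 Negligible Errors and the Initial Event

After fixing a large $H$, choose a small $\zeta>0$ and then a large $T_0$. Consider the following event.

- The ON/OFF link is OFF for the first $T_0$ slots.
- For all $t\ge T_0$, it is ON in at least $\zeta t/4$ slots of $[t,(1+\zeta)t]$.
- Every cumulative arrival count stays within $\zeta\max\{t,T_0\}$ of its mean.

By independence and the strong law, this event has positive probability for large $T_0$. We work on it.

The total weight present at time $t\ge T_0$ is $O(t)$. Make the fast links and nodes sufficiently fast, and the remaining workloads sufficiently small. Then each of their tasks takes time $O(\zeta t)$, and the small messages consume $O(\zeta t)$ of any link's capacity. Slot rounding and single-message masses are also $O(\zeta t)$.

Each round below has finitely many steps, and each step amplifies such errors by a factor depending only on $H$. Each round also restores its hypothesis with strict margins. We take $\zeta$ small enough and omit these errors from the formulas.

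One effect needs a separate check. Executing $A$ delays a message and could move it across a tracer. The mass moved tends to zero with $\zeta$, as follows.

Suppose that any mass $\eta$ of a commodity takes at least time $\eta'$ to enter a link holding mass at most $W$. Take four of its messages, separated successively by mass $\eta$. If the third enters after the first leaves, the first and fourth leave at least $\eta'$ apart. Otherwise $N\ge\eta$ between the first two exits, so these are at least $\eta'\eta/W$ apart. Thus mass $3\eta$ takes at least $\eta'\eta/W$ to leave. Iterating from the source, any prescribed mass is spread over a time bounded below independently of $\zeta$.

### C.4 Rounds

Round $a\ge0$ starts at time $T_a$ and takes place in block $a\bmod3$. Put $T_{-1}=0$. Within a round, move the time origin to $T_a$ and divide time and mass by $T_a-T_{a-1}$. We will show that each round lasts between $1.9$ and $2.1$ units, so the age of the system is $O(1)$ units.

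The *clearing time* of a link is the first time it is empty after the rear tracer $z$ of its line has left it and the links feeding it have cleared. The link is *clear* from then until the next round in its block. Initially all links are clear. Fast links are treated as negligible delays.

We maintain two statements.

**(S)** At the start of a round, a cell of width at most $e^{-\nu^qH}$ enters each dam. It contains the requests of the incoming commodity generated in $[-1+o(1),-0.02]$. The preceding block has cleared by time $O(1/H)$.

**(C)** In unscaled time, a busy period of a clear link that is in progress at $t$ has lasted at most $\max\{t,T_0\}/H^2$.

For round $0$, the traffic released by the ON/OFF link gives (S). Sections C.5 and C.6 derive (S) for the next round from (S) and (C). Section C.7 proves (C).

By (C), passing through clear links takes total time $O(1/H)$. In particular, a block holds mass $o(1)$ just before its round starts.

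### C.5 Passage Through a Dam

Fix dam $k$. The mass initially present, together with that entering by time $t$, is at most $M_k(t)+o(1)$. The entry times of a rear tracer therefore satisfy

$$t_{j+1}-t_j\le\frac{\theta}{h}\big(M_k(t_{j+1})+o(1)\big). \tag{11}$$

Thus $M_k$ grows by a factor of at most $r_k+o(1)$ during the passage of one line.

Apply Lemma 2 to the lines in turn. In each line, take the first mass $\delta$ of the burst as the nose and the rest as a single core cell. We maintain that the core has at least $0.95$ times the value of $M_k$ at entry. This holds initially by (S). Since $r_k\le3/2$, the mass entering behind the core is then less than $0.8M$. Take $e_0$ to be the upstream clearing time, measured from the entry of $z$, or zero if it is earlier. Then $e_0=O(1/H)$.

As the next rear tracer, take one that enters the line when $z$ reaches link $\lfloor0.94h_i\rfloor$. By Lemma 2(d), it leaves within $0.8^{h_i/20}$ of $z$. The upstream links are clear, so all traffic generated up to $o(1)$ before its entry is ahead of it. Since $(3/2)^{-0.06}>0.97$ and $q\delta\le g/1000$, the next core has the required mass.

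By Lemma 2(a), the widths $v_i$ of the successive bursts satisfy

$$v_{i+1}\le(6W/\delta)^{h_i}v_i+0.8^{h_i/20},\qquad v_1\le e^{-\nu^qH}.$$

The definition of $\nu$ gives $\log(6W/\delta)\sum_{j>i}h_j\le h_i/1000$, and likewise $\log(6W/\delta)\sum_jh_j\le\nu^qH/1000$. Also, $\log(1/0.8)/20>0.0111$. The width hypothesis therefore holds in every line, and

$$v_{q+1}\le e^{-H/100}. \tag{12}$$

We next bound the passage time from below. For $j>3\sqrt H$, apply Lemma 2(d) to a tracer that enters at time $t_{j-2\lceil\sqrt H\rceil}$. It enters and leaves link $j$ within $o(1/H)$ of $z$. All mass between $p$ and this tracer is served during that stay. Hence

$$t_{j+1}-t_j\ge\frac{\theta}{h}\big(M_k(t_j)-q\delta-o(1)\big). \tag{13}$$

Let $\hat\tau_k$ be the time at which the burst leaves the dam. Iterating (11) and (13) gives

$$r_k^q(g-q\delta)-o(1)\le M_k(\hat\tau_k)\le r_k^qg+o(1).$$

By the choice of $\delta$,

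$$\tau_k-\theta_1R/200\le\hat\tau_k\le\tau_k+o(1). \tag{14}$$

Every nose is taken from the incoming cell. Group $k$ messages generated after that cell entered therefore cannot leave before $\hat\tau_k-o(1)$. The dam clears by $\hat\tau_k+o(1)$, and all those generated before $\hat\tau_k-o(1)$ have left by then.

### C.6 Passage Through the Trunk

The burst from dam $0$ contains the group $0$ requests generated in $[o(1),1.9]$. They have mass greater than $R$. Divide the first mass $R$ into unit cells numbered $1-R,\dots,0$.

In trunk line $k$, use cell $k-R$ as the nose and cells $k-R+1,\dots,k-1$ as the core. Define cell $k$ by a new rear tracer, which enters when dam $k$ and the other feeding link have cleared.

*Timing and masses.* Until time $2.1$, each trunk line holds mass at most $W$. The burst thus enters line $k$ by

$$2+\sum_{i<k}\theta_iW+o(1)\le2+\theta_kR/100+o(1).$$

By (14), this precedes the release from dam $k$. The same bounds give $e_0\le\theta_kR/40+o(1)$.

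The burst leaves the trunk by time $2+1/(50W)$. For $k\ge1$, cell $k$ contains the group $k$ requests generated in $[o(1),2]$. In line $k+i$, these have mass $\omega_i-o(1)$. On any line, the traffic generated outside $[0,2]$ has mass at most $0.02$.

Consequently the nose has mass at least $0.9$, and the core has mass at least $0.9R$. At most $0.1R+2$ enters behind the core, including the remainder of group $0$. The mass hypotheses of Lemma 2 hold.

*Widths.* We have $2+6e_0/\Delta\le h/5$. By Lemma 2(d), the new cell $k$ leaves line $k$ with width at most $e^{-\ell_kH/10}$.

In its later lines, every cell has $F_X\le7W$. A cell $k>R$ also has $F_X\le e^{-c_i}$ in line $k+i$. Its width bound after line $k+j$ is therefore

$$O(1)\exp\Big(-H\ell_k\sum_{i=0}^je^{\varepsilon i/R}c_i\Big),$$

which is tiny by (8). For cells $k\le R$, the same conclusion follows from (9) and (12). By induction, Lemma 2 applies to every trunk line.

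By (10), cell $K$ leaves with width less than $e^{-\nu^qH}$. Its group $K$ requests execute $A$ and enter the next dams. Let $T_{a+1}$ be the time at which its front tracer leaves the trunk. The round has lasted between $1.9$ and $2.1$ units, and the trunk clears within $O(1/H)$ by Lemma 2(c). After rescaling, (S) holds for the next round.

### C.7 Control of the Remaining Traffic

Suppose (C) holds up to some time. The preceding estimates are then valid up to that time, since each uses (C) only in its past. We show that busy periods of clear links have length $O(H^{-3})$ in the current units. This excludes a first violation of (C).

Call a group $K$ request *stray* if it leaves the trunk during that block's round, ahead of cell $K$. Apart from tiny mass, such requests were already in the block when the round began.

*Late strays.* Let $x_j$ be the reciprocal capacity of the $j$th link of dam $K$. For large $H$, we have $x_j\le\sum_{i<j}x_i$ whenever $j\ge2$. The core reaches link $j$ no earlier than $0.9g\sum_{i<j}x_i$. The total mass ahead of it is at most $q\delta+o(1)\le g/100$.

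By induction on $j$, a message initially beyond the first link leaves link $j$ by time $(g/100)\sum_{i\le j}x_i$, before the core arrives. It leaves the dam by time $0.1$. It then crosses the trunk in time $o(1)$, since the trunk holds mass $o(1)$ until time $1.9$.

Strays that leave after time $1$ must therefore have been in the first link at time $0$, up to tiny mass. By (C), they have mass $O(H^{-2})$.

*Propagation of bursts.* We use the standard burstiness calculation [17]. Suppose each commodity of rate $\lambda$ brings mass at most $\lambda(u+\beta)$ to a link in any interval of length $u$. At utilization $\rho$, a busy period lasts at most $\rho\beta/(1-\rho)$. The outputs obey the same bound with $\beta/(1-\rho)$ in place of $\beta$. Over $O(H)$ links of utilization $O(1/H)$, the parameter $\beta$ grows by only a constant factor.

This calculation is local in time. Clearing times are ordered along routes. A message entering a clear link thus comes from a source, is stray, or passed the preceding link while that link was clear. By (C), tracing the relevant busy periods upstream moves back $O(H^{-2})$ in time per link. The trace reaches sources or strays within four blocks and within time $O(1/H)$. Before round $0$, it also stops at the OFF link.

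*Conclusion.* Just before its round, a block is fed only by its sources and by late strays. Hence $\beta=O(H^{-2})$, its busy periods are $O(H^{-3})$, and it holds mass $O(H^{-2})$. All strays of that round therefore have total mass $O(H^{-2})$, with a constant independent of the round.

Applying the burstiness calculation once more bounds every busy period of a clear link by $O(H^{-3})$. This proves (C) for large $H$.

The rounds therefore continue forever. Until time $1.9$ of each round, the incoming burst keeps a fixed positive mass of requests incomplete. From time $1$ to the end of the round, the group $K$ traffic does so. The age of the system is $O(1)$ units, so $\liminf I(t)/t>0$.

Taking $H$ to be a small constant multiple of $n$ completes the proof. ∎
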